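# AVAILABILITY AND SELECTION: THE BEST LOW-IPC CORESET SQUARES THE PREFERENCE FOR HIGH-VARIANCE FEATURES

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on a few random images per class (IPC) follows an available, high-variance feature unless a low-variance feature is much more predictive. We ask which feature it follows when the images are chosen as well as possible. In a two-class planted task with availability ratio $r$, a random coreset requires a predictive advantage of $\sqrt r$. We prove that the most accurate coreset requires more at low IPC, and that the requirement tends to $r$. Under heavy pruning we determine every pair of feature weights that any selector can produce. For $N$ images chosen from $M$, these pairs fill an ellipse with squared semi-axes $\zeta^2/(\zeta^2+\kappa)$, where $\zeta$ is the feature's availability and $\sum_j\log(1+\zeta_j^2/\kappa)=2N\log(M/N)$. Unweighted subsets trained by cross-entropy reach the whole ellipse, and a one-pass weighted selector reaches its boundary. On the two planted subspaces, selection with covariance jitter beats every selector without it.

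## 1 Introduction

Coreset selection keeps a few training images and discards the rest. Anonymous (2027) explain the poor accuracy of small coresets by separating a feature's *predictivity* from its *availability* to the model. They plant one feature in a high-variance subspace and another in a low-variance subspace. They then study the threshold $t_\star$, the factor by which the second must be more predictive before the model follows it. In the settings they analyse, $1\le t_\star\le\sqrt r$, where $r$ is the ratio of the two availabilities. This motivates their augmentation, Coreset Covariance Jitter (CCJ).

That theory concerns random training images, whereas a selector inspects the whole pool before choosing. A good selector might be expected to make up for the student's bias by choosing images that display the neglected feature. We show that at low IPC the best selector does the opposite. Availability acts once when the selector decides which images will move the student most, and again when the student trains on them.

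**Contributions.**

1. We compute the threshold of the most accurate low-IPC coreset at any fixed pruning ratio. It exceeds $\sqrt r$, and tends to $r$ for weak features.
2. Under heavy pruning, we find the exact set of feature weights attainable by selection. This gives the best accuracy, the preference of every coreset that approaches it, and the cost of removing that preference. The upper bound is non-asymptotic and covers all losses, example weights, soft labels and stopping times.
3. We introduce Annealed Pursuit, a one-pass weighted selector that attains the optimum, including its constant. We also show how jitter moves that optimum.

## 2 Related work

Hermann et al. (2024) introduced the contrast between availability and predictivity, and Lim et al. (2026) relate shortcuts to the leading eigenfunctions of the tangent kernel. In the standard approximation for random data, ridgeless regression recovers fractions $\zeta_j/(\zeta_j+\kappa)$ that sum to $N$ (Simon et al., 2023). Our law is the counterpart for optimally selected data. Dharmasiri et al. (2025) study empirically how selectors interact with spurious correlations.

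Exact theories of selection treat prescribed families of per-example scores (Sorscher et al., 2022; Ayed & Hayou, 2023; Kolossov et al., 2024). Results on arbitrary selectors concern worst-case datasets or distributions (Hanneke et al., 2025; Inane et al., 2026; Zhang, 2026). We optimise over all subsets of a Gaussian pool and identify what the optimum learns.

The closest mathematics is on sparse regression codes, which approximate a vector by a few random *isotropic* atoms. They attain Shannon's distortion–rate function with equal coefficients and exhaustive search (Venkataramanan & Tatikonda, 2017), or with decaying coefficients and greedy search (Venkataramanan et al., 2014). Our law reduces to that function when all availabilities are equal, in which case there is no preference to study. Unequal availabilities give a mismatched codebook in the sense of Dembo & Kontoyiannis (2002). In an unweighted coreset, moreover, the coefficients are set by training and cannot be chosen.

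We borrow several tools. The existence proof uses a truncated second moment, as Venkataramanan & Tatikonda (2017) do, followed by the concentration argument of Frieze (1990). Our selector is matching pursuit (Mallat & Zhang, 1993) on fresh batches (Moussallam et al., 2012), with a metric that changes at each step. The square of the kernel operator also appears in coefficient-regularised regression (Sun & Wu, 2011).

## 3 Theory

We organise the results around two claims.

**Claim 1 (Selection Strengthens the Preference)** *At low IPC, the most accurate coreset favours the high-variance feature more than a random coreset does. For weak features or heavy pruning, its threshold tends to the square of the random threshold.*

**Claim 2 (An Exact Law for the Best Coreset)** *Under heavy pruning, the attainable feature weights fill an ellipse determined by the squared availabilities and the budget $N\log(M/N)$. The threshold of the most accurate coreset falls from $r$ to $1$ as this budget grows.*

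The propositions below make both claims precise. Their proofs are in Appendix A.

### 3.1 Planted Task with a Selector

We use the planted task of Anonymous (2027) with two classes. It is centred so that the class shifts in whitened coordinates are $\pm d$, where

$$d=l\,\nu_{hi}+tl\,\nu_{lo},\qquad \rho:=\|d\|. \tag{1}$$

The unit vectors $\nu_{hi},\nu_{lo}$ lie in orthogonal $K$-dimensional subspaces. Here $l>0$ is the feature strength and $t>0$ is the predictive advantage of the low-variance feature. After multiplying each whitened image by its label $\pm1$, the pool consists of independent vectors

$$x_i=d+g_i,\qquad g_i\sim\mathcal N(0,I_D),\qquad i=1,\dots,M.$$

The classes have equal size, $N$ is even, and $M=mN$ for an integer $m\ge2$. A selector may use the pool and $d$ in any way to choose a set $S$ of $N$ images.

The student has the diagonal tangent kernel of Anonymous (2027, Assumption 3), without its constant term. This is $x^\top Zx'$, where $Z=\mathrm{diag}(\zeta_1\ge\dots\ge\zeta_D>0)$ holds the availabilities. We take $Z$ to equal $\zeta_{hi}$ and $\zeta_{lo}$ on the two planted subspaces, with $r:=\zeta_{hi}/\zeta_{lo}>1$.

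The student's logit difference is linear, with weight vector $w$. Gradient training from zero gives

$$w\in V_S:=\mathrm{span}\{Zx_i:i\in S\} \tag{2}$$

for any loss, example weights, labels, weight decay and stopping time. A *plain coreset* uses the true labels, equal weights and cross-entropy gradient flow in time $\tau$:

$$\dot w=-Z\sum_{i\in S}\psi'(w^\top x_i)\,x_i,\qquad w(0)=0,\qquad \psi(z)=\log(1+e^{-z}). \tag{3}$$

The *feature weights* of a student are

$$(a,b):=\big(w^\top\nu_{hi},\,w^\top\nu_{lo}\big)/\|w\|.$$

Its test accuracy is $\Phi(\Delta)$, where $\Phi$ is the normal distribution function and $\Delta:=l(a+tb)$ is the *separation*. On a conflict input, which carries the two features of opposite classes, it follows the high-variance feature with probability $\Phi(l(a-tb))$.

**Assumption 1 (Asymptotic regimes)** *$N\to\infty$ with $l,t,\zeta_{hi},\zeta_{lo}$ fixed and all $\zeta_j$ in a fixed compact subset of $(0,\infty)$. One of the following holds.*

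*(a) Fixed pruning: $m$ is fixed and $N/D\to0$.*

*(b) Heavy pruning: $m\to\infty$, at any rate, and $N\log m/D$ stays in a compact subset of $(0,\infty)$.*

Limits of random quantities are in probability. A coreset is *optimal* if its separation is within a factor $1-o(1)$ of the largest possible. A selection rule has *threshold* $t_\star$ if $a-tb$ has the sign of $t_\star-t$, with probability tending to one, for each $t$ bounded away from $t_\star$. Selection and training are repeated for each $t$.

### 3.2 Preference at a Fixed Pruning Ratio

Let $c_m:=m\,\Phi'(\Phi^{-1}(1-1/m))$ be the mean of the top $1/m$ of a standard normal distribution.

**Proposition 1 (preference of the best small coreset)** *Under Assumption 1(a), the following hold uniformly in $\tau>0$. Keeping the $N/2$ images of each class with the largest score $d^\top Zx_i$ is optimal among plain coresets. The threshold of every optimal plain coreset is the unique positive root of*

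$$l\,(r-t^2)+c_m\,\frac{r^2-t^2}{\sqrt{r^2+t^2}}=0. \tag{4}$$

*This root lies in $(\sqrt r,r)$ and increases to $r$ as $l/c_m\to0$. Under either part of Assumption 1, a random plain coreset has threshold $\sqrt r$.*

The first term of Eq. 4 comes from the planted signal. The second comes from the backgrounds that the selector prefers. The optimal score measures the alignment of an image's initial gradient with the population gradient, a score of the kind used in influence estimation (Pruthi et al., 2020).

### 3.3 Feature Weights Attainable by Any Selector

With a larger budget, the selector can also choose images whose backgrounds cancel one another. To describe the result, define

$$L(\kappa):=Z^2(Z^2+\kappa I)^{-1},\qquad L_q:=\frac{\zeta_q^2}{\zeta_q^2+\kappa},\qquad J(\kappa):=\sum_{j=1}^D\log\Big(1+\frac{\zeta_j^2}{\kappa}\Big), \tag{5}$$

for $q\in\{hi,lo\}$. Let $J_N(\kappa)$ be the last sum restricted to $j>N$. The first bound needs no asymptotics and no condition on the spectrum.

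**Proposition 2 (a bound for every coreset)** *Fix $v\in\mathbb R^D$, $\kappa>0$ and $\delta\in(0,1)$. Suppose that*

$$\sqrt{J_N(\kappa)}\ \ge\ \sqrt{2\log\Big(\tbinom MN/\delta\Big)}+(1+\rho)\sqrt N. \tag{6}$$

*Then, with probability at least $1-\delta$, every $S$ of size $N$ and every $w\in V_S$ satisfy*

$$(w^\top v)^2\le\|w\|^2\,v^\top L(\kappa)v. \tag{7}$$

The proof uses only that each image has a mean of norm at most $\rho$, so it applies to any number of classes. It also applies to any nonlinear kernel that has the whitened coordinates as eigenfunctions (Anonymous, 2027, Assumption 2). In that case the linear coefficients $w$ of a combination $f$ of kernel sections still lie in $V_S$, and $\|w\|^2\le\mathrm{Var}\,f$ over backgrounds.

Under heavy pruning, we define $\kappa$ and an ellipse $\mathcal E$ by

$$J(\kappa)=2N\log m,\qquad \mathcal E:=\Big\{(a,b):\frac{a^2}{L_{hi}}+\frac{b^2}{L_{lo}}\le1\Big\}. \tag{8}$$

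**Proposition 3 (plain coresets fill the ellipse)** *Under Assumption 1(b):*

*(i) Uniformly over all $S$ and all nonzero $w\in V_S$, the feature weights lie within $o(1)$ of $\mathcal E$.*

*(ii) For every deterministic sequence $p\in\mathcal E$, with probability tending to one, some class-balanced plain coreset has feature weights $p+o(1)$ simultaneously for all $\tau>0$. The same coreset works for ridge regression at every ridge.*

To leading order, example weights, soft labels and the choice of loss therefore add nothing to what selection can achieve.

### 3.4 Preference of the Most Accurate Coreset

**Corollary 1 (accuracy and preference at the optimum)** *Under Assumption 1(b), the largest separation is $l\sqrt{L_{hi}+t^2L_{lo}}+o(1)$. Every optimal coreset has threshold*

$$t_\star^2=\frac{L_{hi}}{L_{lo}}=r^2\,\frac{\zeta_{lo}^2+\kappa}{\zeta_{hi}^2+\kappa}. \tag{9}$$

*At $t=1$, requiring $a\le b+o(1)$, so that the student does not prefer the high-variance feature, multiplies the largest separation by $2t_\star/(1+t_\star^2)+o(1)$.*

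*Proof.* The function $a+tb$ has its unique maximum over $\mathcal E$ at $(L_{hi},tL_{lo})/\sqrt{L_{hi}+t^2L_{lo}}$. The axes of $\mathcal E$ are bounded away from zero, so Proposition 3 places every optimal coreset within $o(1)$ of this point. There, $a-tb$ has the sign of $L_{hi}-t^2L_{lo}$.

At $t=1$ this point has $a>b$, so the constrained maximum has $a=b=(L_{hi}^{-1}+L_{lo}^{-1})^{-1/2}$. The ratio of the two separations is $2\sqrt{L_{hi}L_{lo}}/(L_{hi}+L_{lo})$. □

**Proof of Claim 1.** At a fixed pruning ratio this is Proposition 1. Under heavy pruning, Eq. 9 exceeds the random value $t_\star^2=r$ exactly when $\kappa>\zeta_{hi}\zeta_{lo}$, that is, when

$$2N\log m<J(\zeta_{hi}\zeta_{lo}).$$

As $N\log m/D$ decreases to zero, $\kappa\to\infty$ and $t_\star\to r$.

**Proof of Claim 2.** The ellipse is Proposition 3. For a given spectrum, $\kappa$ decreases strictly from $\infty$ to $0$ as $N\log m$ grows. Eq. 9 then decreases strictly from $r^2$ to $1$.

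The bound $t_\star\le\sqrt r$ therefore does not extend from random to selected data. A selector can remove the preference, but at small budgets it then keeps only a fraction $2r/(1+r^2)$ of the best separation.

## 4 Method

### 4.1 Annealed Pursuit

Proposition 3 is an existence result. If the coreset may carry nonnegative weights, the boundary of the ellipse can be reached in one pass. We approximate a target $v$ greedily in a metric that initially discounts the most available directions, since later images can correct those cheaply. The metric gradually becomes Euclidean.

Let $\mu_m$ be the expected maximum of $m$ standard normals, and suppose $\mu_m>\rho$. Put

$$c=(\mu_m-\rho)^2,\qquad \gamma=(\mu_m+\rho)^2+1,$$

$$\Psi(s)=\log\det(I+sZ^2)+(c+\gamma)\log(1+s\zeta_1^2).$$

Given $\kappa>0$, choose $1/\kappa=s_0>\dots>s_N=0$ with equal decrements of $\Psi$, and set $H_k=(I+s_kZ^2)^{-1}$. Split the pool in advance into $N$ single-class batches of size $m$. Start from $v_0=v$, and for $k=1,\dots,N$:

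1. Compute $h=ZH_kv_{k-1}$ and keep the image $x_{(k)}$ of batch $k$ that maximises $h^\top x$.
2. Set $\alpha_k=\sqrt c\,\|h\|/B_k$, where $B_k=\mathrm{tr}(Z^2H_k)+\gamma\|Z^2H_k\|$.
3. Update $v_k=v_{k-1}-\alpha_kZx_{(k)}$.

Given the schedule, this takes $O(MD)$ operations. The output is $w=\sum_k\alpha_kZx_{(k)}$.

This $w$ is what a student learns from the true labels if image $k$ has weight $\alpha_k(1+e^{w^\top x_{(k)}})$. Indeed, $w$ is then the stationary point of the weighted cross-entropy with the strictly convex penalty $\frac12w^\top Z^{-1}w$.

**Proposition 4 (one pass attains the bound)** *For any spectrum and any fixed $v$, if*

$$N(\mu_m-\rho)^2\ \ge\ J(\kappa)+(c+\gamma)\log(1+\zeta_1^2/\kappa), \tag{10}$$

*then $\mathbb E\|v-w\|^2\le\|v\|^2-v^\top L(\kappa)v$. Under Assumption 1(b), taking $v=d$ and equality in Eq. 10 gives an optimal coreset.*

Since $\mu_m^2\sim2\log m$, Eqs. 6 and 10 have the same leading constant. The agreement does not need a bounded spectrum. It holds whenever $m\to\infty$, $\rho$ is bounded, $J-J_N=o(J)$ and $\log(1+\zeta_1^2/\kappa)=o(N)$.

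The selector need not know $d$, and any fixed upper bound can replace $\rho$. Under Assumption 1(b), the mean of half of the pool estimates $d$ with error $O(\sqrt{\log m/m})$. Selecting from the other half lowers $\log m$ by only $O(1)$.

### 4.2 Combining Selection with Jitter

Jitter lets the student leave the span in Eq. 2, so it can raise the optimum itself. Consider ridge regression with Gaussian jitter $\varepsilon$ of whitened variance $s^2$ on the high-variance subspace. This is CCJ in the eigenbasis, with a hard knee and no clipping. As in Bishop (1995), the objective

$$\frac1N\sum_{i\in S}\mathbb E_\varepsilon\big(1-w^\top(x_i+\varepsilon)\big)^2+\lambda\,w^\top Z^{-1}w \tag{11}$$

equals the unjittered objective with $1/\zeta_{hi}$ replaced by $1/\zeta_{hi}+s^2/\lambda$.

**Proposition 5 (jitter improves on every selector)** *Under Assumption 1(b), let $D=2K$, $t\ge1$, $\lambda>0$ and $s^2=\lambda(1/\zeta_{lo}-1/\zeta_{hi})$. With probability tending to one, some unweighted coreset trained by Eq. 11 has*

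$$\Delta^2=l^2(1+t^2)\big(1-m^{-N/K}\big)+o(1). \tag{12}$$

*This exceeds the squared separation of every unjittered student in Eq. 2, on every coreset of the same size, by an amount bounded away from zero.*

## 5 Conclusion and Limitations

In the planted task, optimal selection at low IPC amplifies the preference for high-variance features. Under heavy pruning, a single ellipse gives the best accuracy, the resulting preference and the cost of removing it.

The sharp results assume two classes, Gaussian backgrounds and a fixed diagonal kernel. Only the upper bound is proved for more classes and for nonlinear kernels. Under heavy pruning our efficient selector uses weights, and we do not know whether an optimal plain coreset can be found in polynomial time. The jitter result is for squared loss with no directions outside the planted subspaces. We report no experiments.

## A Proofs of the Propositions

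We use two standard Gaussian facts.

- **(G1)** If $G$ is an $n\times D$ standard Gaussian matrix, $n\le D$, and $B\succeq0$ has bounded norm, then $\|GBG^\top-(\mathrm{tr}B)I\|=O_P(\sqrt{nD})$. This follows from Bernstein's inequality and a net of the sphere.
- **(G2)** A 1-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathrm{Var}\,F\le1$ and $\Pr(F\le\mathbb EF-z)\le e^{-z^2/2}$ for $z\ge0$.

### A.1 When Training Weights the Images Equally

**Lemma 1 (nearly equal coefficients at all times)** *Let $X$ have the coreset images as rows, and suppose $\Theta:=XZX^\top\succ0$. Fix $k>0$ and put $\epsilon=\Theta\mathbf 1-k\mathbf 1$. At every $\tau>0$, the flow of Eq. 3 has the form*

$$w=\beta\,ZX^\top(\mathbf 1+e),\qquad \beta>0,\qquad \|e\|\le2\|\epsilon\|/\lambda_{\min}(\Theta).$$

*The same holds for ridge regression at every ridge.*

*Proof.* Write $w=ZX^\top\alpha$, where $\dot\alpha_i=-\psi'((\Theta\alpha)_i)$ and $\alpha(0)=0$. Let $\beta$ solve $\dot\beta=-\psi'(k\beta)>0$ with $\beta(0)=0$, and put $z=\Theta\alpha-k\beta\mathbf 1$. Then

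$$\dot z=\Theta(\dot\alpha-\dot\beta\mathbf 1)+\dot\beta\epsilon.$$

Convexity of $\psi$ gives $z^\top(\dot\alpha-\dot\beta\mathbf 1)\le0$. In the norm $\|z\|_*^2=z^\top\Theta^{-1}z$ we therefore have

$$\tfrac12\tfrac{d}{d\tau}\|z\|_*^2\le\dot\beta\,\|z\|_*\|\epsilon\|_*,$$

and so $\|z\|_*\le\beta\|\epsilon\|_*$.

Set $e=\alpha/\beta-\mathbf 1$. Then $\Theta e=z/\beta-\epsilon$, which gives

$$\lambda_{\min}\|e\|^2\le\|\Theta e\|_*^2\le4\|\epsilon\|^2/\lambda_{\min}.$$

For ridge regression, $\alpha=(\Theta+N\lambda I)^{-1}\mathbf 1$. Take $\beta=1/(k+N\lambda)$ and $e=-(\Theta+N\lambda I)^{-1}\epsilon$. □

### A.2 Proof of Proposition 1

Let $X_{\rm all}$ hold the whole pool. Since $M=o(D)$ and the planted shift has norm $\rho\sqrt M$, (G1) gives

$$\|X_{\rm all}Z^jX_{\rm all}^\top-\mathrm{tr}(Z^j)I\|=o(D),\qquad j=1,2.$$

Every principal submatrix inherits these bounds. Lemma 1 with $k=\mathrm{tr}Z$ gives $\|e\|=o(\sqrt N)$, uniformly in $S$ and $\tau$. Hence $\|w\|^2=\beta^2N\,\mathrm{tr}(Z^2)(1+o(1))$.

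Also $\|X_{\rm all}\nu_q\|=O_P(\sqrt N)$, so $e$ contributes $o(\beta N)$ to $w^\top\nu_q$. Let $(p_1,p_2)$ be the average of $(g_i^\top\nu_{hi},g_i^\top\nu_{lo})$ over $S$. Then

$$(a,b)=\zeta_{lo}\sqrt{N/\mathrm{tr}Z^2}\;\Big[\big(r(l+p_1),\ tl+p_2\big)+o(1)\Big]. \tag{13}$$

For a fixed unit vector $\theta\in\mathbb R^2$, the maximum of $\theta^\top p$ over $S$ is the mean of the largest $N$ of $M$ standard normals. It tends to $c_m$, and the same limit is reached by selecting within each class. Applying this to finite nets of directions gives $\|p\|\le c_m+o(1)$ for all $S$.

By Eq. 13, the separation is proportional to $l(r+t^2)+(r,t)^\top p+o(1)$. A coreset is therefore optimal exactly when

$$p=c_m\,(r,t)/\sqrt{r^2+t^2}+o(1).$$

Ranking by $d^\top Zx_i$ is ranking along $(r,t)$, so it achieves this. Substituting into Eq. 13 shows that $a-tb$ is a positive multiple of the left side of Eq. 4 plus $o(1)$.

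That expression is strictly decreasing in $t$, because

$$\frac{r^2-t^2}{\sqrt{r^2+t^2}}=\frac{2r^2}{\sqrt{r^2+t^2}}-\sqrt{r^2+t^2}.$$

It is positive at $t=\sqrt r$ and negative at $t=r$. Between these points its first term is negative and its second is positive, so the root increases to $r$ as $l/c_m\to0$.

For a random coreset, apply the argument with the coreset itself as the pool, which needs only $N=o(D)$. Then $p\to0$, and $a-tb$ has the sign of $r-t^2$. □

### A.3 Proof of Proposition 2

Assume $v\ne0$, write $L=L(\kappa)$, and put

$$A=Z^2-\frac{Zvv^\top Z}{v^\top Lv}.$$

A vector $w=Zu$ violates Eq. 7 exactly when $u^\top Au<0$.

For $u_0=(Z^2+\kappa I)^{-1}Zv$ we have $Au_0=Z^2u_0-Zv=-\kappa u_0$. By rank-one interlacing, the largest $D-1$ eigenvalues of $A$ satisfy $\omega_j\ge\zeta_{j+1}^2>0$. The remaining eigenvalue is therefore $-\kappa$. Write $\Omega=\mathrm{diag}(\omega_1,\dots,\omega_{D-1})$.

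*One subset without the planted shift.* Fix $S$ and suppose first that its rows are standard Gaussian. In the eigenbasis of $A$, a violation means that

$$\|\Omega^{1/2}Y^\top\alpha\|^2<\kappa\,(g^\top\alpha)^2\quad\text{for some }\alpha\in\mathbb R^N.$$

Here $g\in\mathbb R^N$ and $Y\in\mathbb R^{N\times(D-1)}$ are independent and standard. Condition on $g$ and rotate $\mathbb R^N$ so that $g=\|g\|e_1$. This leaves the law of $Y$ unchanged, and we may scale $\alpha_1$ to $1$.

Let $y_i$ be the rows of $Y$, and let $P$ project onto the span of $\Omega^{1/2}y_2,\dots,\Omega^{1/2}y_N$. The minimum of the left side over $\alpha_2,\dots,\alpha_N$ is $y_1^\top By_1$, where $B=\Omega^{1/2}(I-P)\Omega^{1/2}\succeq0$ is independent of $y_1$.

The matrix $B$ differs from $\Omega$ by rank at most $N-1$. Its $j$-th eigenvalue is thus at least $\omega_{j+N-1}\ge\zeta_{j+N}^2$ for $j\le D-N$. With independent standard normals $\xi_j$, the violation probability $\pi_0$ therefore satisfies, for $0<\theta<1$,

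$$\pi_0\le\Pr\Big(\chi_N^2>\sum_{j>N}\frac{\zeta_j^2}{\kappa}\xi_j^2\Big)\le(1-\theta)^{-N/2}\prod_{j>N}\Big(1+\frac{\theta\zeta_j^2}{\kappa}\Big)^{-1/2}\le(1-\theta)^{-N/2}e^{-\theta J_N/2}.$$

The middle step is Chernoff's bound, and the last uses $\log(1+\theta x)\ge\theta\log(1+x)$.

By Eq. 6, $J_N>N$. Take $\theta=1-N/J_N$ and use $x-1-\log x\ge(\sqrt x-1)^2$. This gives $\pi_0\le e^{-z^2/2}$ with $z=\sqrt{J_N}-\sqrt N$.

*Restoring the shift.* The mean of the data matrix has Frobenius norm $s=\rho\sqrt N<z$. Its likelihood ratio has $L^p$ norm $e^{(p-1)s^2/2}$. Hölder's inequality with $p=z/s$ bounds the violation probability by

$$\pi_0^{1-1/p}\,e^{(p-1)s^2/2}\le e^{-(z-s)^2/2}.$$

By Eq. 6 this is at most $\delta/\binom MN$. A union bound over $S$ completes the proof. □

### A.4 Proof of Proposition 3

Under Assumption 1(b), $N=o(D)$ and $\kappa$ stays in a compact subset of $(0,\infty)$. On such sets, $-dJ/d\log\kappa=\mathrm{tr}L$ is of order $D$. Changing $J$ by $o(D)$ therefore changes $\kappa$ and $L$ by $o(1)$.

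**Part (i).** We have $J-J_N=O(N)$ and $\log\binom MN\le N\log m+N$. Hence Eq. 6 holds with $\delta=e^{-N}$ at some $\kappa(1-o(1))$. Apply Proposition 2 to $N$ equally spaced unit vectors $v=v_1\nu_{hi}+v_2\nu_{lo}$. Since $a^2+b^2\le1$, the bound extends to all unit $(v_1,v_2)$:

$$av_1+bv_2\le\sqrt{L_{hi}v_1^2+L_{lo}v_2^2}+o(1).$$

The square root is the support function of $\mathcal E$, which proves (i).

**Part (ii).** After an $o(1)$ change we may assume $p\ne0$. Increase $\kappa$ until $p$ lies on the boundary of the corresponding ellipse, and write $L=L(\kappa)$ for this new value. Then $J(\kappa)\le2N\log m$. Set

$$v=\frac{p_1}{L_{hi}}\nu_{hi}+\frac{p_2}{L_{lo}}\nu_{lo},\qquad \bar u=\sigma(Z^2+\kappa I)^{-1}Zv,$$

with $\sigma>0$ chosen so that $\|\bar u\|^2=\mathrm{tr}L$. By construction, $v^\top Lv=1$ and $Lv=p_1\nu_{hi}+p_2\nu_{lo}$.

*Step 1: a law for good backgrounds.* For an $N\times D$ matrix $G$, write $u=G^\top\mathbf 1/\sqrt N$, and let $\Pi=I-\mathbf 1\mathbf 1^\top/N$. Let $\mathsf P$ be the standard Gaussian law. Under $\mathsf Q$, the matrix $\Pi G$ has the same law as under $\mathsf P$, and independently

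$$u\sim\mathcal N(\bar u,\ I-L).$$

Under $\mathsf Q$ we have $\mathbb E\|u\|^2=D$. The vector $Zu$ has mean $\sigma Lv$ and covariance $Z^2(I-L)=\kappa L$. Since $\kappa\,\mathrm{tr}L=\kappa\|\bar u\|^2=\sigma^2v^\top L(I-L)v$,

$$\mathbb E\|Zu\|^2=\sigma^2v^\top L^2v+\kappa\,\mathrm{tr}L=\sigma^2.$$

In particular, $\sigma^2$ is of order $D$. Both squared norms fluctuate by $O_P(\sqrt D)$, and $\nu_q^\top Zu$ fluctuates by $O_P(1)$. So $Zu$ has feature weights $p+o(1)$.

In an orthonormal basis of $\mathbb R^N$ that starts with $\mathbf 1/\sqrt N$, the rows of $G$ are $u$ and $N-1$ independent standard vectors. By independence and (G1), both $\|GG^\top-DI\|$ and $\|\Pi GZu\|$ are $O_P(\sqrt{ND})$.

For some $\epsilon_0\to0$, we therefore have $\mathsf Q(\mathcal A)\to1$, where $\mathcal A$ is the set of matrices satisfying

$$\|GG^\top-DI\|\le\epsilon_0D,\qquad \|\Pi GZu\|\le\epsilon_0D,\qquad \|(a,b)(Zu)-p\|\le\epsilon_0. \tag{14}$$

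*Step 2: the pool contains such backgrounds, approximately.* For $T\subseteq[N]$, let $\Lambda_T$ be the likelihood ratio of the rows in $T$ under $\mathsf Q$ against $\mathsf P$. Put $\Lambda_\emptyset=1$ and $\Lambda=\Lambda_{[N]}$.

The ratio $\Lambda_T$ depends only on $|T|^{-1/2}\sum_{i\in T}g_i$. With $\theta=|T|/N$, this vector equals $\sqrt\theta\,\bar u+(I-\theta L)^{1/2}\xi$ under $\mathsf Q$, for a standard Gaussian $\xi$. Hence

$$\mathbb E_{\mathsf Q}\log\Lambda_T=-\tfrac12\log\det(I-\theta L)\le\tfrac\theta2J(\kappa)\le|T|\log m.$$

The equality uses $\|\bar u\|^2=\mathrm{tr}L$, and the first inequality is convexity in $\theta$. The centred value of $\log\Lambda_T$ is

$$\sqrt\theta\,\bar u^\top(I-\theta L)^{1/2}\xi-\tfrac\theta2\big(\xi^\top L\xi-\mathrm{tr}L\big).$$

For $\eta\le1$, this exceeds $\eta D$ with probability at most $2e^{-c_0\eta^2D}$, where $c_0>0$ is absolute. Take $\eta=(N/D)^{1/4}$. A union bound over the $2^N$ sets $T$ shows that

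$$\mathcal A'=\mathcal A\cap\{\Lambda_T\le m^{|T|}e^{\eta D}\text{ for all }T\}$$

eventually has $\mathsf Q(\mathcal A')\ge1/2$.

Split the pool into $N$ single-class batches of size $m$. For each choice $\iota\in[m]^N$ of one image per batch, let $G_\iota$ hold the chosen backgrounds. Define

$$W=m^{-N}\sum_\iota\Lambda(G_\iota)\,\mathbf 1\{G_\iota\in\mathcal A'\}.$$

Then $\mathbb EW=\mathsf Q(\mathcal A')\ge1/2$.

Consider the term of $\mathbb EW^2$ for a pair $\iota,\iota'$ that agree exactly on $T$. Drop the indicator for $\iota'$ and integrate over its rows outside $T$. Apart from the factor $m^{-2N}$, the term is at most

$$\mathbb E_{\mathsf Q}[\Lambda_T\mathbf 1_{\mathcal A'}]\le m^{|T|}e^{\eta D}.$$

There are at most $m^{2N-|T|}$ such pairs for each $T$, so $\mathbb EW^2\le2^Ne^{\eta D}$. By Cauchy–Schwarz, $\Pr(W>0)\ge e^{-o(D)}$.

Let $F=\min_\iota\mathrm{dist}(G_\iota,\mathcal A)$, in Frobenius norm. This is a 1-Lipschitz function of the pool, and it vanishes when $W>0$. Taking $z=\mathbb EF$ in (G2) gives $\mathbb EF=o(\sqrt D)$. With probability tending to one, some class-balanced $G_\iota$ is thus within $o(\sqrt D)$ of $\mathcal A$.

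*Step 3: training on this coreset.* Its data matrix is $X=G_\iota+\mathbf 1d^\top$, and the shift has norm $\rho\sqrt N=o(\sqrt D)$. The conditions of Eq. 14 survive perturbations of this size, with another $\epsilon_0\to0$. They therefore hold for $X$ and $u=X^\top\mathbf 1/\sqrt N$.

It follows that $\lambda_{\min}(\Theta)$ is of order $D$. With $k=\mathbf 1^\top\Theta\mathbf 1/N$,

$$\|\Theta\mathbf 1-k\mathbf 1\|=\sqrt N\,\|\Pi XZu\|=o(D\sqrt N).$$

Lemma 1 gives $\|e\|=o(\sqrt N)$ at every time and every ridge. In $w/\beta=\sqrt N\,Zu+ZX^\top e$, the first term has norm of order $\sqrt{ND}$ and the second has norm $o(\sqrt{ND})$. The feature weights of $w$ are therefore $p+o(1)$. □

### A.5 Proof of Proposition 4

We show that $v_k^\top H_kv_k$ is a supermartingale. Condition on the first $k-1$ batches. We may assume $h\ne0$, since otherwise $v_{k-1}=v_k=0$.

*Changing the metric.* Put $\Delta s=s_{k-1}-s_k$. All the matrices are diagonal, and $H_{k-1}\preceq H_k$, so

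$$v_{k-1}^\top(H_k-H_{k-1})v_{k-1}=\Delta s\;v_{k-1}^\top H_kZ^2H_{k-1}v_{k-1}\le\Delta s\,\|h\|^2. \tag{15}$$

*Adding an image.* The chosen image is $x=d+\xi h/\|h\|+g^\perp$. Here $\xi$ is the maximum of $m$ standard normals, and $g^\perp$ is an independent standard Gaussian orthogonal to $h$. Thus $\mathbb E\,h^\top x\ge\sqrt c\,\|h\|$.

By (G2), $\mathrm{Var}\,\xi\le1$, so $\mathbb E\|d+\xi h/\|h\|\|^2\le\gamma$. Hence $\mathbb E\,x^\top Z^2H_kx\le B_k$. Expanding the square gives

$$\mathbb E\,v_k^\top H_kv_k-v_{k-1}^\top H_kv_{k-1}\le-2\alpha_k\sqrt c\,\|h\|+\alpha_k^2B_k=-c\,\|h\|^2/B_k. \tag{16}$$

*Comparing the two.* It remains to show that $\Delta s\,B_k\le c$. Put $z_j=\Delta s\,\zeta_j^2/(1+s_k\zeta_j^2)$, so that $z_j\le z_1$, and let $y=\log(1+z_1)$. Eq. 10 says that each decrement of $\Psi$ is at most $c$:

$$\sum_j\log(1+z_j)+(c+\gamma)y\le c.$$

The inequality $z\le(1+z)\log(1+z)$ gives $z_j\le e^y\log(1+z_j)$. Therefore

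$$\Delta s\,B_k=\sum_jz_j+\gamma z_1\le e^y\Big(\sum_j\log(1+z_j)+\gamma y\Big)\le c\,e^y(1-y)\le c.$$

Adding Eqs. 15 and 16 proves the supermartingale property. Since $H_N=I$ and $H_0=I-L(\kappa)$, the first assertion follows.

*Optimality.* Under Assumption 1(b), equality in Eq. 10 gives $J(\kappa)=2N\log m-o(D)$. This $\kappa$ therefore agrees with that of Eq. 8 up to $o(1)$.

Take $v=d$, and set $\Delta=0$ if $w=0$. We always have $\|d-w\|^2\ge\rho^2-\Delta_+^2$, so $\mathbb E\Delta_+^2\ge d^\top Ld-o(1)$. On the other hand, $\Delta_+^2\le\rho^2$ always, and $\Delta_+^2\le d^\top Ld+o(1)$ with probability tending to one by Proposition 3(i). Together these force $\Delta=\sqrt{d^\top Ld}+o(1)$, which is the optimum of Corollary 1. □

### A.6 Proof of Proposition 5

The stated jitter replaces $Z$ by $\zeta_{lo}I$. Eq. 8 then gives $L=(1-m^{-N/K})I$, and Proposition 3(ii) for ridge regression gives Eq. 12.

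Without jitter, put $x=1-L_{hi}$ and $y=1-L_{lo}$, so that $x<y$. Eq. 8 reads $\sqrt{xy}=m^{-N/K}$. By Corollary 1, the largest squared separation is $l^2(1+t^2-x-t^2y)+o(1)$. Up to $o(1)$, Eq. 12 exceeds it by $l^2$ times

$$x+t^2y-(1+t^2)\sqrt{xy}=\frac{1+t^2}{2}\big(\sqrt y-\sqrt x\big)^2+\frac{t^2-1}{2}(y-x).$$

This is bounded away from zero, because $t\ge1$, $r>1$ and $\kappa$ stays in a compact subset of $(0,\infty)$. □
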